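\documentclass[12pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\col}{\mathsf{col}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\chr}{\mathsf{chr}}
\newcommand{\uni}{\mathsf{uni}}
\newcommand{\name}[1]{\langle #1\rangle}

\title{The Cost of Arena-Independent Memory in Infinite-Duration Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chromatic memory structure reads only the colors of a play, so the same structure can be used in different game graphs. However, the known transformations of general memory into chromatic memory build a new structure for every graph. We ask how much larger the memory must be if a \emph{single} chromatic structure has to serve all game graphs with $n$ nodes. We consider deterministic turn-based games with a fixed winning condition over a finite set of colors.

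For every prefix-independent condition, we show that $O(n^2)$ additional bits of memory are enough, and we give a prefix-independent condition that needs $\Omega(n^2)$ additional bits. Without prefix independence, the cost can be exponential. We construct a safety condition over six colors such that each $n$-node game graph has an optimal strategy with $O(n^4)$ bits of chromatic memory, while a structure serving all of them needs $2^{\Omega(n^2)}$ bits. This lower bound is tight up to the constant in the exponent.
\end{abstract}

\section{Introduction}

This paper is about games in which two players, Player 0 and Player 1, move a token forever over a finite directed graph, called an arena. Each node belongs to one of the players, and its owner selects the edge by which the token leaves it. The edges carry colors from a finite set $C$. A winning condition is a set $W\subseteq C^\omega$, and Player 0 wins if the sequence of colors of the play lies in $W$. Since $W$ refers only to colors, it defines a game on every arena.

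A strategy of Player 0 may need information about the past. A finite-memory strategy obtains it from a \emph{memory structure}, a finite automaton that reads the edges of the play. Its moves are determined by the current node and the current state of this automaton. We measure memory either by the number of states or by the number of bits, which is the binary logarithm of the number of states.

\subsection{Arena-independent memory}

A memory structure is \emph{chromatic} if it reads only the colors of the edges. This notion is due to Kopczy\'nski~\cite{kop}. Its advantage is that a chromatic structure, like a winning condition, makes sense in every arena. One can hope to build it once, and later adjust only the table of moves to the arena at hand.

Le Roux~\cite{leroux} proved that general finite memory can always be replaced by chromatic finite memory. Kozachinskiy~\cite{state} proved that in an arena with $n$ nodes, $(q+1)^n$ chromatic states can replace $q$ general ones, and that this is nearly optimal. He pointed out a consequence: the class of winning conditions that need polynomially many bits in $n$ is the same for general and for chromatic memory.

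Both constructions, however, wire the whole arena into the transitions of the memory. The resulting structure is chromatic, but it comes with no guarantee for any other arena. We therefore ask what happens when the quantifiers are exchanged.

\begin{quote}
\emph{Suppose that every $n$-node arena admits a small chromatic memory structure. How small can a single structure be that works for all of them? In particular, do polynomially many bits remain polynomially many?}
\end{quote}

\subsection{Example}
\label{subsec:example}

Consider the following game. Player 1 writes down a list of binary words, and then Player 0 has to name a word that is not on the list. For every $x\in\{0,1\}^m$ there is an arena with $O(m)$ nodes in which Player 0 can name only $0x$ or $1x$, and Player 1 can write any list that does not contain both. In this arena it is enough to watch for the word $0x$. This takes $O(m)$ states of chromatic memory.

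Now suppose that one chromatic structure has to work for all $x\in\{0,1\}^m$. A list that contains exactly one of $0x,1x$ for each $x$ can be written in all these arenas. After reading it, the structure must know the missing word for every $x$. So it needs $2^m$ bits.

This example does not yet answer our question. In the arena where both players may write arbitrary words, Player 0 wins, but not with finite memory. For a separation we need a condition that is easy in \emph{every} arena. We will also see that a single exponential in the number of nodes is not the worst case.

\subsection{Our contribution}

Fix $C$ and $W$. Let $\chr_W(n)$ be the number of states of chromatic memory that Player 0 needs in arenas with at most $n$ nodes when the structure may depend on the arena. Let $\uni_W(n)$ be the number she needs when it may depend only on $n$. There are $2^{O(n^2)}$ such arenas. Taking the product of their memory structures, we get
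\begin{equation}
\label{eq:product}
\log_2\uni_W(n)\le 2^{O(n^2)}\cdot\log_2\chr_W(n).
\end{equation}
Taking a memory structure for their disjoint union, we get
\begin{equation}
\label{eq:union}
\uni_W(n)\le\chr_W\big(2^{O(n^2)}\big).
\end{equation}

\textbf{The summary of our results.} First, we show that for prefix-independent conditions the product can essentially be replaced by a sum:
\[\log_2\uni_W(n)\le\log_2\chr_W(n)+O(n^2).\]
Hence, for these conditions, polynomially many bits of general memory can be replaced by polynomially many bits of arena-independent chromatic memory. We also show that the order of the additive term is optimal.

Second, we show that for arbitrary conditions the answer is negative. We construct a safety condition $W$ with
\[\log_2\chr_W(n)=O(n^4),\qquad \log_2\uni_W(n)=2^{\Omega(n^2)}.\]
Neither side of this separation can be substantially improved. By~\eqref{eq:product}, a polynomial on the left forces $2^{O(n^2)}$ on the right. By~\eqref{eq:union}, $n^{o(1)}$ on the left forces $2^{o(n^2)}$ on the right.

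\subsection{Other related works and open problems}

Arena-independent memory of \emph{constant} size was studied by Bouyer et al.~\cite{aifm}, who characterized the conditions for which it suffices to both players. In that regime the order of quantifiers is immaterial, as noted in~\cite{infinite}: by~\eqref{eq:union}, a constant bound on $\chr_W$ is also a bound on $\uni_W$. Chromatic memory that grows with $n$ was studied in~\cite{lifting}, where the structure may depend on the arena. Separations between general and chromatic memory were obtained by Casares~\cite{casares}, by Casares, Colcombet and Lehtinen~\cite{ccl}, and by Kozachinskiy~\cite{infinite}. We are not aware of an earlier comparison of $\chr_W$ and $\uni_W$ in the unbounded case.

Automata over colors that depend only on $n$ also appear in algorithms for parity and other positional games, under the name of separating automata~\cite{toolbox,universal}. Their size can be large even when strategies need no memory. Our upper bound runs automata one after another, which is a known operation on separating automata~\cite{combinations}. It is also a form of Gold's identification by enumeration~\cite{gold}. In the lower bounds we use the fact that $n$-state nondeterministic automata can encode $\Omega(n^2)$ bits~\cite{dks}. From Colcombet, Fijalkow and Horn~\cite{safe} we take the idea of storing a hardest situation that is still winning.

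We do not know whether $\uni_W$ can be doubly exponential when polynomially many \emph{states} of general memory suffice in every arena. For polynomially many states of chromatic memory this is ruled out by~\eqref{eq:union}. We also leave open the exact constants in front of $n^2$, as functions of $|C|$.

\medskip

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:exact} states the results precisely and outlines the arguments. The remaining sections contain the full proofs.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} The set of colors $C$ is always finite and non-empty. Constants in the asymptotic notation may depend on $|C|$. For a bit $c$ we write $\bar c=1-c$, and we apply this notation to $0/1$ matrices entrywise.

\subsection{Arenas, strategies and winning conditions}

An \emph{arena} consists of a finite set of nodes $V=V_0\sqcup V_1$ and a set of edges $E\subseteq V\times C\times V$ such that every node has an outgoing edge. The nodes of $V_i$ belong to Player $i$. A \emph{strategy} $S$ of Player 0 assigns to each finite path ending in $V_0$ an edge leaving its last node. A \emph{play with $S$} is a finite or infinite path that follows $S$ at the nodes of $V_0$. We write $\col(S,v)$ for the set of color sequences of the infinite plays with $S$ that start at $v$.

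A strategy $S$ \emph{wins} $W\subseteq C^\omega$ from $v$ if $\col(S,v)\subseteq W$. A node is \emph{winning} if some strategy wins from it. A strategy is \emph{optimal} if it wins from all winning nodes.

A condition $W$ is \emph{prefix-independent} if $c\alpha\in W\iff\alpha\in W$ for all $c\in C$ and $\alpha\in C^\omega$. It is a \emph{safety} condition if it consists of the sequences that avoid some set of forbidden finite prefixes.

\subsection{Memory structures}

A \emph{memory structure} $\mathcal M$ is a deterministic finite automaton over $E$. A strategy $S$ is an \emph{$\mathcal M$-strategy} if its move after a path depends only on the last node $v$ of the path and on the state $m$ of $\mathcal M$ after the path. We denote this move by $S(v,m)$. If $\mathcal M$ has $q$ states, we call $S$ a $q$-state strategy.

A memory structure is \emph{chromatic} if its transitions depend only on the colors of the edges. We then regard it as an automaton over $C$, and write $m\cdot w$ for the state reached from $m$ on $w\in C^*$. We say that $\mathcal M$ \emph{suffices} for an arena if this arena has an optimal $\mathcal M$-strategy.

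\begin{definition}
Fix $W\subseteq C^\omega$ and consider the arenas over $C$ with at most $n$ nodes.
\begin{itemize}
\item $\gen_W(n)$ is the least $q$ such that for each of them some memory structure with at most $q$ states suffices.
\item $\chr_W(n)$ is the least $q$ such that for each of them some chromatic memory structure with at most $q$ states suffices.
\item $\uni_W(n)$ is the least $q$ such that one chromatic memory structure with at most $q$ states suffices for all of them.
\end{itemize}
If there is no such $q$, the value is $+\infty$.
\end{definition}

We can pad an arena with isolated nodes carrying loops. Hence it is enough to consider arenas on the node set $\{1,\dots,n\}$. There are at most
\[T_n=2^{|C|n^2+n}\]
of them. We use the following result several times.

\begin{theorem}[Kozachinskiy~\cite{state}]
\label{thm:known}
For every winning condition, an $n$-node arena with an optimal $q$-state strategy has an optimal strategy with $(q+1)^n$ states of chromatic memory. Hence $\chr_W(n)\le(\gen_W(n)+1)^n$.
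\end{theorem}

\subsection{Safety automata}
\label{subsec:safety}

A \emph{safety automaton} is a deterministic finite automaton over $C$ with a set of absorbing rejecting states. It recognizes the set of sequences on which it never rejects. Given an arena, a pair (node, state) is called \emph{safe} if Player 0 can avoid rejection starting from it. We recall the standard facts. From a safe pair, Player 0 can move to a safe pair if it is her turn, and Player 1 can move only to safe pairs if it is his. From an unsafe pair, Player 1 can force rejection. In particular, a safety automaton, used as a chromatic memory structure, suffices for every arena with respect to the condition it recognizes.

\section{Exact Statements of the Results and Overviews of the Proofs}
\label{sec:exact}

We start with the upper bound. Its proof is in Section~\ref{sec:upper}.

\begin{theorem}
\label{thm:upper}
For every prefix-independent $W\subseteq C^\omega$ and every $n$,
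\[\uni_W(n)\le 2^{|C|n^2+2n}\cdot\chr_W(n).\]
\end{theorem}

Together with Theorem~\ref{thm:known}, this gives the following.

\begin{corollary}
For every prefix-independent $W\subseteq C^\omega$ and every $n$,
\[\log_2\uni_W(n)\le n\log_2(\gen_W(n)+1)+|C|n^2+2n.\]
\end{corollary}

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
The memory goes through all arenas in a fixed order. It keeps its current guess as long as the colors could come from optimal play in the guessed arena. Player 0 waits among the winning nodes until the guess is correct, and then plays optimally. The memory may never discard some wrong guess. But then a suffix of the color sequence also occurs in a winning play in another arena, so Player 0 wins anyway.
\end{proof}

If Player 1 has no nodes, a similar bound holds for all conditions.

\begin{proposition}
Let $W\subseteq C^\omega$ be arbitrary and let $q=\gen_W(n)$ be finite. Then one chromatic structure with $q\cdot2^{O(n^2)}$ states suffices for all arenas with at most $n$ nodes and $V_1=\varnothing$.
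\end{proposition}
\begin{proof}
Fix an optimal $q$-state strategy in each such arena on $\{1,\dots,n\}$. From each winning node it produces a single sequence $yz^\omega\in W$, with $|yz|\le qn$. Let $L$ be the set of all these sequences, so that $|L|\le nT_n$. By the theorem of Fine and Wilf~\cite{finewilf}, sequences with periods $r$ and $s$ that agree on the first $r+s$ letters are equal. Hence distinct members of $L$ differ within the first $3qn$ letters.

It follows that $L$ is recognized by a safety automaton with at most $4qn|L|+2$ states: a tree of depth $3qn$ with a cycle at each leaf, and a rejecting state. In each of our arenas, Player 0 wins $L\subseteq W$ from all nodes that are winning for $W$. She can do so with this automaton as her memory.
\end{proof}

With two players and without prefix independence, the situation is very different.

\begin{theorem}
\label{thm:safety}
There is a safety condition $W$ over six colors such that
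\[\log_2\chr_W(n)=O(n^4)\qquad\text{and}\qquad\log_2\uni_W(n)=2^{\Theta(n^2)}.\]
\end{theorem}

\begin{proof}[Proof sketch]
We modify the game from Section~\ref{subsec:example}. In place of $x$ we use a description of a $k\times k$ binary matrix, which an arena with $O(k)$ nodes can store in its edges. This gives $2^{k^2}$ arenas, each of which needs its own bit of the common memory.

To make the condition easy in every arena, we require the play to announce $k$ in unary, and we allow only powers of two. In an $n$-node arena, only $k\le2n$ then matters. The list can still be exponentially long. However, after each entry Player 0 can pretend that the list is a maximal one against which she still wins. This imaginary list is unchanged whenever the play returns to the same node, so it can be described by $n$ nodes and $n$ entries.
\end{proof}

The same arenas show that the factor $2^{O(n^2)}$ in Theorem~\ref{thm:upper} cannot be replaced by $2^{o(n^2)}$.

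\begin{theorem}
\label{thm:tight}
There is a prefix-independent condition $W'$ over six colors such that
\[\gen_{W'}(n)=O(n^4),\qquad\log_2\chr_{W'}(n)=O(n\log n),\qquad\log_2\uni_{W'}(n)=\Theta(n^2).\]
\end{theorem}

In both theorems, the lower bound uses only games in which Player 0 owns one node and wins from the starting node with two states of general memory. We construct these arenas in Section~\ref{sec:arenas}. The theorems are proved in Sections~\ref{sec:safety} and~\ref{sec:tight}.

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

Assume that $Q=\chr_W(n)$ is finite. Let $\mathcal A_1,\dots,\mathcal A_T$ be the arenas on $\{1,\dots,n\}$ that have a winning node. We have $T\le T_n$, and we may assume $T\ge1$. Let $G_i$ be the set of winning nodes of $\mathcal A_i$. Fix an optimal $\mathcal M_i$-strategy $S_i$ in $\mathcal A_i$, where $\mathcal M_i$ is chromatic and has at most $Q$ states. Let $m_i$ be the initial state of $\mathcal M_i$.

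By prefix independence, every finite play with $S_i$ that starts in $G_i$ also ends in $G_i$. In particular, all edges from nodes of Player 1 in $G_i$ lead to $G_i$. So does the edge $S_i(v,m_i)$ for each node $v\in G_i$ of Player 0.

We define a chromatic structure $\mathcal M$. Its states are the triples $(i,m,Z)$, where $1\le i\le T$, $m$ is a state of $\mathcal M_i$, and $Z$ is a non-empty subset of $\{1,\dots,n\}$. There are at most $T_n\cdot Q\cdot2^n$ of them, as required. The initial state is $(1,m_1,G_1)$.

Suppose that $\mathcal M$ reads a color $c$ in a state $(i,m,Z)$. Let $Z'$ be the set of all $v'$ for which $\mathcal A_i$ has an edge $e=(v,c,v')$ such that $v\in Z$ and either $v$ belongs to Player 1 in $\mathcal A_i$, or $e=S_i(v,m)$. The next state is
\[
\begin{cases}
(i,\ m\cdot c,\ Z') & \text{if } Z'\neq\varnothing,\\
(i+1,\ m_{i+1},\ G_{i+1}) & \text{if } Z'=\varnothing \text{ and } i<T.
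\end{cases}
\]
In the remaining case the next state is arbitrary.

Since $\mathcal M_i$ is chromatic, equally colored paths lead to the same state of $\mathcal M_i$. By induction on $|w|$, we get the following property.

\begin{itemize}
\item[$(*)$] Suppose that $\mathcal M$ reads $w$ from $(i,m_i,G_i)$ without meeting an empty set $Z'$. Then it reaches $(i,m_i\cdot w,Z)$, where $Z$ is the set of endpoints of the $w$-colored plays with $S_i$ in $\mathcal A_i$ that start in $G_i$.
\end{itemize}

We now define an $\mathcal M$-strategy in $\mathcal A_j$. At a node $v$ and in a state $(i,m,Z)$, it plays $S_j(v,m)$ if $i=j$, and $S_j(v,m_j)$ otherwise. Consider an infinite play with this strategy that starts in $G_j$. As long as the first coordinate of the state is less than $j$, the play stays in $G_j$. There are two cases.

Assume first that the first coordinate becomes $j$. At this moment the state is $(j,m_j,G_j)$, and the current node lies in its third coordinate. By the definition of $Z'$, the current node remains in the third coordinate after each further edge. So $Z'$ is never empty again, and the rest of the play is a play with $S_j$ from a node of $G_j$. Its color sequence lies in $W$.

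Assume now that the first coordinate stabilizes at some $i<j$. Let $\beta$ be the sequence of colors read after it becomes $i$. By $(*)$, every finite prefix of $\beta$ is the coloring of a play with $S_i$ in $\mathcal A_i$ from $G_i$. These plays form finitely many finitely branching trees. By K\H{o}nig's lemma, $\beta\in\col(S_i,v)$ for some $v\in G_i$. Hence $\beta\in W$.

In both cases a suffix of the color sequence lies in $W$, and so the whole sequence does. Thus $\mathcal M$ suffices for $\mathcal A_j$. For arenas without winning nodes, any structure suffices. \qed

\section{Arenas for the Lower Bounds}
\label{sec:arenas}

From now on, $\Sigma=\{a,b,0,1\}$ and $C=\Sigma\cup\{\#,\$\}$. A \emph{list} is a word $y_1\#y_2\#\cdots y_r\#$ with $r\ge0$ and $y_1,\dots,y_r\in\Sigma^*$. We call $y_1,\dots,y_r$ its \emph{entries}.

For $k\ge1$ and a matrix $X\in\{0,1\}^{k\times k}$, put
\[E_X=\{\,b\,a^i\,X_{ij}\,a^j\,b\mid 1\le i,j\le k\,\}.\]
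The \emph{name} $\name X$ is the concatenation of these $k^2$ words in the lexicographic order of $(i,j)$. Its length is $O(k^3)$.

\begin{lemma}
\label{lem:names}
The language $E_X$ has a nondeterministic automaton with $O(k)$ states. For all $X,Y\in\{0,1\}^{k\times k}$,
\[\name Y\in E_X^*\iff Y=X,\qquad\qquad\name Y\in\Sigma^*E_{\bar X}\Sigma^*\iff Y\neq X.\]
\end{lemma}
\begin{proof}
Take two paths of $a$-transitions, $r_0\to r_1\to\dots\to r_k$ and $s_k\to s_{k-1}\to\dots\to s_0$. For $1\le i,j\le k$, add a transition from $r_i$ to $s_j$ labeled $X_{ij}$. Add $b$-transitions from an initial state to $r_0$ and from $s_0$ to a final state. This automaton recognizes $E_X$.

Each digit of $\name Y$ lies in exactly one factor of the form $ba^ica^jb$ with $c\in\{0,1\}$, and these factors are the words of $E_Y$. So $\name Y\in E_X^*$ if and only if $E_Y\subseteq E_X$. Similarly, $\name Y$ has a factor from $E_{\bar X}$ if and only if $E_Y\cap E_{\bar X}\neq\varnothing$. Both equivalences follow.
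\end{proof}

Let $R_X$ be the set of all words
\[a^k b\ \ell\ \$\ c\,w\,\#,\]
where $\ell$ is a list, $c\in\{0,1\}$, $w\in E_X^*$, and $c\name X$ is not an entry of $\ell$. Each word of $R_X$ contains exactly one $\$$ and ends with the first $\#$ after it. In particular, no word of $R_X$ is a proper prefix of another.

Let $L_X\subseteq C^\omega$ be the set of sequences all of whose finite prefixes can be extended to words of $R_X^*$. It is recognized by a safety automaton with $O(k^3)$ states. Indeed, to check a word of $R_X$, an automaton counts the initial $a$'s, compares each entry with $0\name X$ and $1\name X$, remembers which of the two have occurred, and parses $w$ using the tree of prefixes of $E_X$.

\medskip

We now define the arena $\mathcal A_X$. It has three special nodes $u,t,t'$. The node $t$ belongs to Player 0, and all other nodes belong to Player 1. There are two edges from $t$. Both go to $t'$, and their colors are $0$ and $1$. The rest of the arena consists of three gadgets:
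\begin{itemize}
\item for each $c\in\{0,1\}$, the \emph{branch $c$} goes from $u$ to $t$ and spells the language
\[a^kb\,\Big(\big(\bar c\,\Sigma^*\ \cup\ c\,\Sigma^*E_{\bar X}\Sigma^*\big)\,\#\Big)^*\,\$;\]
\item the third gadget goes from $t'$ to $u$ and spells the language $E_X^*\#$.
\end{itemize}
To build a gadget, we take a nondeterministic automaton for its language with one initial state, which has no incoming transitions, and one final state, which has no outgoing transitions. We remove the states that lie on no accepting run, and identify the initial and the final state with the two given nodes. By Lemma~\ref{lem:names} and the usual constructions for union, concatenation and star, $\mathcal A_X$ has $O(k)$ nodes.

\begin{lemma}
\label{lem:two}
Player 0 wins $L_X$ from $u$ in $\mathcal A_X$ with a $2$-state strategy.
\end{lemma}
\begin{proof}
At $t$, she plays the color $c$ if the play has just come through the branch $c$. By Lemma~\ref{lem:names}, no list spelled in this branch has the entry $c\name X$. So every passage from $u$ to the next visit of $u$ is colored by a word of $R_X$. It remains to note that every finite play from $u$ can be extended to one that ends at $u$.
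\end{proof}

For a function $f\colon\{0,1\}^{k\times k}\to\{0,1\}$, let $\ell_f$ be the list whose entries are the words $f(Y)\name Y$ for all $Y\in\{0,1\}^{k\times k}$, in some fixed order. Put
\[p_f=a^kb\,\ell_f\,\$.\]
By Lemma~\ref{lem:names}, in \emph{every} arena $\mathcal A_X$ with $X\in\{0,1\}^{k\times k}$, Player 1 can spell $p_f$ on the way from $u$ to $t$. He uses the branch $1-f(X)$ for this.

Now take a chromatic structure $\mathcal M$ with $Q$ states and, for each $X\in\{0,1\}^{k\times k}$, an $\mathcal M$-strategy $S_X$ in $\mathcal A_X$. Call a state $m$ \emph{reliable for $X$} if for every $f$ the color of $S_X(t,m\cdot p_f)$ is $1-f(X)$.

\begin{lemma}
\label{lem:reliable}
The following holds for every state $m$ of $\mathcal M$.
\begin{description}
\item[\textup{(a)}] The state $m$ is reliable for at most $\log_2Q$ matrices.
\item[\textup{(b)}] Suppose that $m$ is not reliable for $X$, and that a play with $S_X$ is at $u$ in the state $m$. Then, for some $f$, Player 1 can bring the play back to $u$ along a path colored by
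\begin{equation}
\label{eq:bad}
a^kb\ \ell_f\ \$\ f(X)\name X\,\#.
\end{equation}
\end{description}
\end{lemma}
\begin{proof}
(a) If $m$ is reliable for $d$ matrices, then the state $m\cdot p_f$ determines the values of $f$ on these matrices. Hence $Q\ge2^d$.

(b) Take $f$ such that $S_X(t,m\cdot p_f)$ has color $f(X)$. Player 1 spells $p_f$, waits for this answer, and spells $\name X\#$ in the third gadget.
\end{proof}

We will also need a simple fact about arbitrary arenas.

\begin{lemma}
\label{lem:pump}
Suppose that in an arena with at most $n$ nodes, Player 0 can force the first $n$ colors of a play from $v$ to be $a$. Then she can force $a^\omega$ from $v$.
\end{lemma}
\begin{proof}
Let $Z_i$ be the set of nodes from which she can force the first $i$ colors to be $a$. Then $Z_0\supseteq Z_1\supseteq\cdots$, and $Z_{i+1}$ consists of the nodes where she can force an $a$-colored edge into $Z_i$. So once two consecutive sets are equal, the sequence is constant. Hence $Z_{n+1}=Z_n$, and she can stay in $Z_n$ forever along $a$-colored edges.
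\end{proof}

\section{Proof of Theorem~\ref{thm:safety}}
\label{sec:safety}

Put $I_k=\{c\name X\mid c\in\{0,1\},\ X\in\{0,1\}^{k\times k}\}$. Let $N_k\subseteq C^\omega$ be the set of sequences that have no prefix of the form
\[\ell\ \$\ y\,\#,\qquad\text{where $\ell$ is a list, $y\in I_k$, and $y$ is an entry of $\ell$.}\]
Our winning condition is
\[W=\{a^\omega\}\ \cup\bigcup_{k\in\{1,2,4,8,\dots\}}a^kb\,N_k.\]
A sequence outside $W$ either leaves $a^\omega$ in a wrong way, or continues some $a^kb$ with a prefix forbidden by $N_k$. Both are witnessed by a finite prefix, so $W$ is a safety condition.

\subsection{The lower bound}

For large $n$, choose a power of two $k=\Theta(n)$ such that all arenas $\mathcal A_X$ with $X\in\{0,1\}^{k\times k}$ have at most $n$ nodes.

We claim that $L_X\subseteq W$. Every sequence of $L_X$ starts with $a^kb$. Suppose that it has a prefix $a^kb\,\ell\,\$\,y\#$, where $\ell$ is a list and $y\in I_k$. This prefix must be a word of $R_X$. So $y=cw$, where $w\in E_X^*$ and $c\name X$ is not an entry of $\ell$. Since $w$ is the name of a $k\times k$ matrix, Lemma~\ref{lem:names} gives $w=\name X$. Thus $y$ is not an entry of $\ell$, which proves the claim.

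By Lemma~\ref{lem:two}, the node $u$ is winning in every $\mathcal A_X$. Let $\mathcal M$ be a chromatic structure with $Q$ states that suffices for all these arenas, and let $S_X$ be optimal $\mathcal M$-strategies. No sequence of $W$ starts with a word of the form~\eqref{eq:bad}, because $f(X)\name X$ is an entry of $\ell_f$. By Lemma~\ref{lem:reliable}(b), the initial state of $\mathcal M$ is reliable for all $X$. By Lemma~\ref{lem:reliable}(a),
\[\log_2Q\ge2^{k^2}=2^{\Omega(n^2)}.\]

\subsection{The upper bound}

\begin{lemma}
\label{lem:memory}
Every arena with at most $n$ nodes has a strategy with $2^{O(n(k^2+\log n))}$ states that is optimal for $N_k$.
\end{lemma}
\begin{proof}
The condition $N_k$ is recognized by a safety automaton with states $(F,z)$. Here $F\subseteq I_k$ is the set of words from $I_k$ that have occurred as entries of the list. The component $z$ records whether $\$$ has been read. It also records the part of the current entry (or of $y$) read so far, or the fact that this part is not a prefix of a word from $I_k$. Two further values of $z$ say that a forbidden prefix has occurred, or can no longer occur. Thus $z$ takes $2^{O(k^2)}$ values. The initial state is $(\varnothing,z_0)$. The set $F$ changes only when an entry of the list is completed. At this moment it gains at most one element, and $z$ returns to $z_0$.

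Call $F$ \emph{maximal at $v$} if it is maximal by inclusion among the sets for which $(v,(F,z_0))$ is safe. For each safe pair $(v,(F,z_0))$, fix a set $F^v\supseteq F$ that is maximal at $v$.

Our strategy simulates the automaton and always moves to a safe pair, with one modification. Whenever an entry of the list is completed and the pair becomes $(v,(F,z_0))$, the memory replaces $F$ by $F^v$. If the play starts at a winning node, all pairs that occur are safe, so the simulation never rejects. The stored set always contains all words of $I_k$ that were actually listed. Hence no forbidden prefix occurs, and the strategy is optimal.

It remains to count the sets that can be stored in plays from winning nodes. Consider the following directed graph. Its vertices are a root, associated with the set $F=\varnothing$, and all pairs $(v,F)$ with $F$ maximal at $v$. From a vertex with the set $F$, draw an arc to $(v',(F\cup D)^{v'})$ whenever $D\subseteq I_k$, $|D|\le1$, and $(v',(F\cup D,z_0))$ is safe. Every stored set comes from a vertex reachable from the root. All out-degrees are at most $d=n(|I_k|+1)$.

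Suppose that a path in this graph visits $(v,F)$ and later $(v,F')$. Then $F\subseteq F'$, and both sets are maximal at $v$. So $F=F'$. Therefore, a simple path from the root has at most $n$ arcs, and at most $(d+1)^n$ vertices are reachable. Since $|I_k|=2^{k^2+1}$, the lemma follows.
\end{proof}

Now fix an arena with at most $n$ nodes. Let $K\le2n$ be the least power of two that exceeds $n$. Let $W_K\subseteq W$ be defined like $W$, but only with $k\le K$.

If Player 0 wins $W$ from a node, then she also wins $W_K$ from it. Indeed, let her follow a strategy that wins $W$. If the first $K+1$ colors are all $a$, then this strategy guarantees that the next $K-1\ge n$ colors are $a$ as well. By Lemma~\ref{lem:pump}, she can then switch to forcing $a^\omega$.

To win $W_K$ with little memory, she counts the initial $a$'s up to $K+1$. While only $a$'s have been seen, her task is to avoid all edges of other colors, with the following exception. A $b$-colored edge is allowed if the count is a power of two $k\le K$ and the edge leads to a node that is winning for $N_k$. This is a safety game on pairs (node, count). She wins it from every node that is winning for $W_K$, and the count is the only memory she needs for this. After an allowed $b$-colored edge, she starts the strategy from Lemma~\ref{lem:memory}.

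As $k\le2n$, we obtain $\gen_W(n)\le2^{O(n^3)}$. Theorem~\ref{thm:known} gives $\log_2\chr_W(n)=O(n^4)$, and then~\eqref{eq:product} gives $\log_2\uni_W(n)\le2^{O(n^2)}$. \qed

\section{Proof of Theorem~\ref{thm:tight}}
\label{sec:tight}

Put $L_0=(C\setminus\{\$\})^\omega$ and
\[W'=C^*L_0\ \cup\ \bigcup_{k\ge1}\ \bigcup_{X\in\{0,1\}^{k\times k}}C^*R_X^\omega.\]
This condition is prefix-independent. A sequence of $L_X$ with infinitely many $\$$'s lies in $R_X^\omega$. Hence $L_X\subseteq W'$ for all $X$.

\subsection{The lower bound}

For large $n$, choose $k=\Theta(n)$ such that all $\mathcal A_X$ with $X\in\{0,1\}^{k\times k}$ have at most $n$ nodes. By Lemma~\ref{lem:two}, $u$ is winning in each of them. Let $\mathcal M$ be a chromatic structure with $Q$ states that suffices for all of them, and let $S_X$ be optimal $\mathcal M$-strategies.

We claim that every $X$ has a reliable state. Otherwise, by Lemma~\ref{lem:reliable}(b), some $\alpha\in\col(S_X,u)$ is an infinite concatenation of words of the form~\eqref{eq:bad}. Since $\alpha\in W'$ and $\alpha$ has infinitely many $\$$'s, some suffix of $\alpha$ lies in $R_Y^\omega$ for some square matrix $Y$. Both the words~\eqref{eq:bad} and the words of $R_Y$ contain one $\$$ and end with the first $\#$ after it. So the two factorizations eventually coincide, and some word of the form~\eqref{eq:bad} lies in $R_Y$. Its prefix $a^kb$ shows that $Y$ is a $k\times k$ matrix. Next, $\name X\in E_Y^*$, so $Y=X$ by Lemma~\ref{lem:names}. But $f(X)\name X$ is an entry of $\ell_f$, which contradicts the definition of $R_X$.

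By Lemma~\ref{lem:reliable}(a), we get $Q\log_2Q\ge2^{k^2}$. Hence $\log_2Q\ge k^2/2=\Omega(n^2)$.

\subsection{The upper bound}

We follow the usual decomposition of co-B\"uchi games into safety games.

\begin{lemma}
\label{lem:core}
Suppose that an arena with at most $n$ nodes has a node that is winning for $W'$. Then, from some node, Player 0 wins either $L_0$ or $L_X$ for some $k\times k$ matrix $X$ with $k<n$.
\end{lemma}
\begin{proof}
Assume the contrary. If she wins $L_X$ with $k\ge n$ from some node, then by Lemma~\ref{lem:pump} she can force $a^\omega\in L_0$. So she wins none of the conditions $L_0,L_X$ from any node. By Section~\ref{subsec:safety}, from every node Player 1 can force a $\$$. For each $X$, he can also force from every node a finite word that cannot be extended to a word of $R_X^*$.

Player 1 now handles the countably many pairs $(i,X)$, where $i\ge0$ and $X$ is a square matrix, one after another. For a pair $(i,X)$, he first forces a $\$$ and waits until the play has at least $i$ edges. Let $w$ denote the current color sequence without its first $i$ letters. He keeps forcing $\$$'s, and stops as soon as $w$ lies in $R_X^*$ or cannot be extended to a word of $R_X^*$. This happens eventually, since each word of $R_X$ contains only one $\$$. If $w\in R_X^*$, he goes on to force a word that cannot be extended to a word of $R_X^*$. As no word of $R_X$ is a proper prefix of another, $w$ then cannot be extended to such a word either.

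The resulting sequence has infinitely many $\$$'s and no suffix in any $R_X^\omega$. Thus Player 1 wins from every node, a contradiction.
\end{proof}

Fix an arena with at most $n$ nodes. We construct sets of nodes $\varnothing=Z_0\subsetneq Z_1\subsetneq\cdots$. Each $Z_i$ will contain all nodes from which Player 0 can force a visit to $Z_i$.

Suppose that some winning node lies outside $Z_{i-1}$. Delete $Z_{i-1}$ from the arena. The remaining nodes of Player 0 lose no edges, and each remaining node of Player 1 keeps at least one. So we get an arena that still has a winning node. Lemma~\ref{lem:core} gives a node $v_i$ and a strategy $S_i$ in this arena that wins $L_0$, or $L_X$ with $k<n$, from $v_i$. Using the corresponding safety automaton, we may assume that $S_i$ has $O(n^3)$ states. Let $Z_i$ be the set of nodes of the original arena from which Player 0 can force a visit to $Z_{i-1}\cup\{v_i\}$. After at most $n$ steps, all winning nodes are covered.

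Our strategy has one idle state, which is initial, together with the states of all $S_i$. When it is idle at a node of $Z_i\setminus Z_{i-1}$ other than $v_i$, it follows a memoryless strategy that forces a visit to $Z_{i-1}\cup\{v_i\}$. When it is idle at $v_i$, it starts $S_i$. It runs $S_i$ until the play enters $Z_{i-1}$, and then becomes idle again.

In a play from a winning node, each idle period is finite, and the indices of the started strategies strictly decrease. So some $S_i$ eventually runs forever. A suffix of the color sequence then lies in $L_0$ or in some $L_X$, and the whole sequence lies in $W'$.

Thus $\gen_{W'}(n)=O(n^4)$. Theorem~\ref{thm:known} gives $\log_2\chr_{W'}(n)=O(n\log n)$, and Theorem~\ref{thm:upper} gives $\log_2\uni_{W'}(n)=O(n^2)$. \qed

\end{document}
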